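# The Price of Noisy Confidences in Multi-Class Classification from Single-Class Data

Claude

*Autonomous unpublished manuscript*

## Abstract

How much noise in the confidences can single-class learning withstand when the model is not exactly right? Cao et al. (2021) obtained Bayes-consistent multi-class classification from data of one class under any noise that preserves the most probable class, provided that the model contains the optimal classifier. We determine what is possible without this proviso. The risk can then be guaranteed only up to a factor times the best risk in the model. For every worst-case noise model, we characterize the least such factor, both for proper and for arbitrary learners.

We then solve the noise model of Cao et al. Let $c$ be a small lower bound on the confidence of the observed class. The optimal factor is $1/(2c)$ for proper learners. For arbitrary learners it is about $1/(2\sqrt c)$ with two classes and exactly $(1+5c)/(6c)$ with three or more, even with unlimited unlabeled data. If the density ratio is known, the multi-class factors drop to $3-O(c)$ and $2-O(c)$. We attain the factor 2 by minimizing a convex loss, and we determine the optimal estimation error for factors close to 2.

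## 1 Introduction

Weakly supervised learning replaces fully labeled samples with data that are easier to collect, such as positive and unlabeled examples [2] or positive examples with confidences [3]. *Single-class confidence (SC-Conf) classification* [1] is an extreme case. Every training instance comes from one of $K$ classes and is annotated with its vector of class-posterior probabilities.

Cao et al. [1] prove two kinds of guarantee. With exact confidences, empirical risk minimization (ERM) competes with the best classifier in the model. With noisy confidences, their NoRSC-Conf method reweights the sample by a density ratio estimated from unlabeled data. It is Bayes-consistent if the noise preserves the most probable class and the model contains the optimal classifier.

Few models contain the optimal classifier exactly, so one would like the second guarantee to degrade gracefully. We show that it cannot. Suppose that $K\ge3$ and that the observed class has posterior at least $c$ everywhere. For every learner and sample size, we construct a distribution on which a constant classifier has risk at most $3c$, arbitrarily close to the Bayes risk. The learner is given the correct top class of each training point and unlimited unlabeled data, and it errs more than half of the time.

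We therefore ask for the least $\alpha$ such that some learner achieves risk $\alpha\cdot\mathrm{OPT}+o(1)$, where OPT is the best risk in the model. A learner is *proper* if it returns a member of the model, as NoRSC-Conf does with any loss. Our contributions are as follows.

- We characterize the attainable factors for every worst-case noise model. Among proper learners, ERM with a corrected loss is always optimal. For arbitrary learners, the constant classifiers already form the hardest model.
- We compute the optimal factors for the noise of [1] (Table 1). With two classes, properness has a quadratic cost. With three or more, no learner gains even a factor of six over ignoring the data.
- When the density ratio is known, we give a method with factor 2, whereas proper methods cannot beat 3 as $c\to0$. We also prove matching bounds on the estimation error.

| Known at each training point | Proper, $K\ge3$ | Arbitrary, $K=2$ | Arbitrary, $K\ge3$ |
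|---|---|---|---|
| All confidences [1] | $1$ | $1$ | $1$ |
| Top class and confidence of the observed class | $3-O(c)$ | $1$ | $2-O(c)$ |
| Top class only | $\frac1{2c}$ | $\frac{1+o(1)}{2\sqrt c}$ | $\frac{1+5c}{6c}$ |

**Table 1.** Optimal factors for small $c$.

## 2 Related Work

**Confidence-Based Weak Supervision.** SC-Conf classification extends positive-confidence classification [3] to many classes. Later work places it in a general theory of risk rewriting [5] and applies such rewriting to multicalibration [6], in both cases with exact confidences. Shinoda et al. [4] correct a parametric distortion in the binary case. We know of no earlier lower bound for SC-Conf classification with noisy confidences, nor of a guarantee for it under a misspecified model.

**Voting and Strategyproof Classification.** With known sample weights and only constant classifiers, our problem is an election in which the instances vote for labels. The constants 3 and 2 are known there. Meir et al. [7] obtain them for two constant classifiers. Anshelevich and Postl [8] obtain 2 for alternatives at the vertices of a simplex. They also prove a margin-dependent lower bound, which they match for two alternatives but not for a general simplex. The lower bounds in our Theorem 4 adapt their instance. These works do not give the factor 2 for general models, and they do not treat the unknown weights that single-class sampling creates.

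**Optimal Factors in Agnostic Learning.** Bousquet et al. [9] show that density estimation in total variation has optimal factor 3 for proper learners and 2 for improper ones. Our definition of an attainable factor follows theirs. Blanc [10] shows that randomized hypotheses lower the optimal error under adversarial corruption. Our Lemma 3 uses the known fact that deterministic labels on a large domain can imitate random ones [11].

**Approachability and Potentials.** Our general improper learner applies Blackwell's method [12] in the form given by Lee et al. [13], with the multiplicative update of [14]. The passage from cycles to potentials is the classical one of Rochet [15]. The loss in Section 5 modifies the sparsemax loss [16].

## 3 Optimal Factors for General Noisy Confidences

### 3.1 Formulation

Let $\Delta$ be the probability simplex on $[K]$, with vertices $e_y$. Let $s$ be the observed class, $\pi$ its prior, and $r(x)\in\Delta$ the posterior at $x$. As in [1], we assume $r(x)\in\Delta_c=\{r\in\Delta:r_s\ge c\}$ for some $c>0$. Thus $\pi\ge c$.

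A *noise model* is a family of nonempty sets $U_z\subseteq\Delta_c$, indexed by possible *reports* $z$. An *instance* consists of a distribution $p(x,y)$ and a report function with $r(x)\in U_{z(x)}$ for all $x$. The learner observes $(x_t,z(x_t))_{t=1}^n$, where the $x_t$ are drawn independently from $p(x\mid s)$. We write $\mathbb E_s$ for expectation under $p(x\mid s)$ and make the usual measurability assumptions.

A learner may return any randomized classifier $q:\mathcal X\to\Delta$. Its misclassification rate is
$$R(q)=\mathbb E[1-\langle q(x),r(x)\rangle]=\pi\,\mathbb E_s\langle q(x),\ell(r(x))\rangle,\qquad \ell_y(r)=\frac{1-r_y}{r_s}. \tag{1}$$
The second equality is the risk identity of [1], and follows from $\pi p(x\mid s)=r_s(x)p(x)$. A *model* $\mathcal H$ is a set of maps $h:\mathcal X\to[K]$, each identified with $x\mapsto e_{h(x)}$. Put $\mathrm{OPT}=\inf_{h\in\mathcal H}R(h)$.

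**Definition 1.** A factor $\alpha\ge1$ is *attainable* if, for every $\mathcal X$, every finite $\mathcal H$ and all $\epsilon,\delta>0$, some learner with some sample size achieves $R\le\alpha\,\mathrm{OPT}+\epsilon$ with probability at least $1-\delta$ on every instance. It is *properly attainable* if the learner can be chosen proper. The infima of these factors are $\alpha_{\rm any}$ and $\alpha_{\rm pr}$.

Both factors are governed by the worst-case cost of predicting $q$ when a competitor predicts $j$:
$$\Gamma_\alpha(q,j,z)=\sup_{r\in U_z}\{\langle q,\ell(r)\rangle-\alpha\,\ell_j(r)\}.$$
This function is convex in $q$, Lipschitz in $(q,\alpha)$, and at most $\alpha/c$ in absolute value.

### 3.2 Proper Learners

**Theorem 1.** A factor $\alpha$ is properly attainable if and only if
$$\sum_{l=1}^m\Gamma_\alpha(e_{y_l},y_{l+1},z)\le0\quad\text{for every report } z\text{ and all labels }y_1,\dots,y_m,\ y_{m+1}=y_1. \tag{C}$$
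If (C) holds, there is a loss $\psi(h(x),z)$ whose empirical minimizer $\hat h$ satisfies, with probability at least $1-\delta$,
$$R(\hat h)\le\alpha\,\mathrm{OPT}+\frac{\alpha\pi}{c}\sqrt{\frac{2\log(|\mathcal H|/\delta)}n}.$$

Appendix A contains the proof. A positive cycle yields a model in which each classifier is beaten by the next, on instances that cannot be told apart. If there is no positive cycle, longest paths define the loss.

### 3.3 Arbitrary Learners

**Theorem 2.** A factor $\alpha$ is attainable if and only if
$$\min_{q\in\Delta}\max_{j\in[K]}\mathbb E_{z\sim\lambda}\Gamma_\alpha(q,j,z)\le0\quad\text{for every finitely supported distribution }\lambda. \tag{G}$$
If (G) holds, $|\mathcal H|\ge2$ and $n\ge4\log|\mathcal H|$, some learner satisfies, with probability at least $1-\delta$,
$$R(\hat q)\le\alpha\,\mathrm{OPT}+\frac{\alpha\pi}{c}\sqrt{\frac{6\log(|\mathcal H|/\delta)}n}.$$
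If (G) fails, no learner attains $\alpha$ for any model on $[0,1)$ that contains the constant classifiers, even if $p(x)$ is known to be uniform.

Hence unlabeled data alone never lower $\alpha_{\rm any}$. Conditions (C) and (G) are closed in $\alpha$, so the optimal factors are themselves attainable when finite. The theorem also shows that any ambiguity in the confidences has a cost.

**Corollary 1.** Suppose that $c<1/K$ and that $\bigcup_zU_z$ is dense in $\Delta_c$. Then $\alpha_{\rm any}=1$ if and only if every $U_z$ is a single point.

Both results are proved in Appendix B.

**Remark 1.** The upper bounds extend to models of Natarajan dimension $d$. On a separate sample of size $n$, keep one classifier for each of the at most $(nK^2)^d$ label patterns [18]. By the realizable VC bound [19], with probability at least $1-\delta$ a fixed $h$ differs from its representative on a set of $p(x\mid s)$-measure $O((d\log(nK)+\log(1/\delta))/n)$. This changes the risk by at most $\pi/c$ times as much.

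## 4 Noise That Preserves the Most Probable Class

The noise allowed in [1] is any perturbation that preserves the Bayes label $f(x)=\arg\max_yr_y(x)$. One-hot confidences are such a perturbation, and every other one can be rounded to them. The relevant noise model is therefore
$$U_i=\{r\in\Delta_c:\ r_i>r_y\text{ for all }y\ne i\},\qquad i\in[K].$$

**Theorem 3.** For this noise model:

1. If $K\ge2$ and $c\le1/4$, then $\alpha_{\rm pr}=\dfrac1{2c}$.
2. If $K=2$ and $c<1/2$, then $\alpha_{\rm any}=1+\dfrac{\kappa}{1+2\sqrt\kappa}$, where $\kappa=\dfrac{1-2c}{c}$.
3. If $K\ge3$ and $c\le1/37$, then $\alpha_{\rm any}=\dfrac{1+5c}{6c}$.

For comparison, always predicting $s$ attains $(1-c)/c$, because $\ell_s\le(1-c)/c$ and $\ell_j\ge1$ for $j\ne s$. The lower bound in part 3 comes from the example announced in the introduction.

**Proposition 1.** Let $K\ge3$, $c\le1/3$ and $0<\zeta\le c$. Fix any $n$ and any learner, which may know $p(x)$ and $\pi$. There is an instance on which a constant classifier has risk at most $3c$ and within $\zeta$ of the Bayes risk, while $\mathbb E R(\hat q)>1/2$.

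The proofs are in Appendix C. The third class is essential here. For $K=2$, knowing $p(x)$ and $\pi$ turns the problem into positive-unlabeled learning, which attains the factor 1 [2].

## 5 Noisy Confidences with a Known Density Ratio

NoRSC-Conf relies on a model for the ratio $\phi(x)=p(x)/p(x\mid s)=\pi/r_s(x)$. To measure what this ratio is worth, we add $r_s(x)$ to the report. We also allow a known margin $\gamma\in[0,1)$ on the true posterior:
$$U_{i,t}=\{r\in U_i:\ r_s=t,\ \ r_i\ge r_y+\gamma\text{ for all }y\ne i\}.$$
The setting of [1] is $\gamma=0$. Our learners use only $\phi$, whereas our lower bounds hold even if $\phi$, $\pi$ and $p(x)$ are all known.

### 5.1 Optimal Factors

**Theorem 4.** If $K\ge3$, $c<1/3$ and $0\le\gamma\le1-3c$, then
$$\frac{2+2c}{1+\gamma+3c}\le\alpha_{\rm any}\le\frac2{1+\gamma},\qquad\frac{3-\gamma+c}{1+\gamma+3c}\le\alpha_{\rm pr}\le\frac{3-\gamma}{1+\gamma}.$$
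The proper upper bound is attained by NoRSC-Conf with one-hot confidences and the 0-1 loss.

Thus, for $\gamma=0$, no choice of loss brings NoRSC-Conf below $3-O(c)$. Appendix D proves the theorem. It also shows that drawing a classifier at random from the model cannot reach the factor 2.

### 5.2 A Convex Loss with the Optimal Factor

In this subsection $\alpha=2/(1+\gamma)$. Let $\sigma(w)$ be the Euclidean projection of $\alpha w$ onto $\Delta$, and define
$$\Psi(w)=\max_{q\in\Delta}\Big\{\langle q,w\rangle-\frac{\|q\|^2}{2\alpha}\Big\},\qquad L(w,i)=\Big(1-\frac1\alpha\Big)\Psi(w)-w_i .$$
The loss $L$ is convex in $w$, and $\nabla\Psi=\sigma$. Given an estimate $\hat\phi$ of the ratio, we fit a weighted vote and then sharpen it:
$$\hat w\in\mathop{\rm argmin}_{w\in\mathrm{conv}(\mathcal H)}\sum_{t=1}^n\hat\phi(x_t)\,L(w(x_t),f(x_t)),\qquad\hat q(x)=\sigma(\hat w(x)). \tag{2}$$
A minimizer exists because $\mathcal H$ has finitely many patterns on the sample. The analysis rests on two inequalities.

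**Lemma 1.** Let $G(q,j,i)=\mathbf 1(j=i)-\frac1\alpha q_i-(1-\frac1\alpha)q_j$.

(a) If $r\in\Delta$ and $r_i\ge r_y+\gamma$ for all $y\ne i$, then $1-\langle q,r\rangle-\alpha(1-r_j)\le G(q,j,i)$ for all $q\in\Delta$ and all $j$.

(b) For all $w\in\Delta$ and all $i$, we have $\sum_jw_jG(\sigma(w),j,i)\le0$.

Let $\mathfrak R_n(\mathcal H_y)$ be the Rademacher complexity of $\{\mathbf 1(h(\cdot)=y):h\in\mathcal H\}$ under $p(x\mid s)$.

**Theorem 5.** Let $\mathcal H$ be any model, and let $\hat\phi:\mathcal X\to[0,W]$ be independent of the sample. With probability at least $1-\delta$, the classifier (2) satisfies
$$R(\hat q)\le\frac{2\,\mathrm{OPT}}{1+\gamma}+4\sqrt2\,W\sum_{y=1}^K\mathfrak R_n(\mathcal H_y)+2W\sqrt{\frac{\log(1/\delta)}{2n}}+\mathbb E_s|\hat\phi-\phi|.$$

Both proofs are in Appendix D. The theorem needs no realizability assumption, and it accounts for the error of the estimated ratio.

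### 5.3 Optimal Estimation Error

A slightly larger factor permits a remainder of order $1/n$ that does not depend on $K$.

**Theorem 6.** Let $\gamma=0$ and $0<\theta\le1/4$. For every model of size $M$, some learner satisfies
$$\mathbb ER(\hat q)\le(2+\theta)\,\mathrm{OPT}+\frac{6\log M}{\theta cn}.$$
Conversely, let $K\ge3$ and $c\le\theta/24$, and let $M\ge16/\theta^4$ be a power of two. There is a model of size $M$ such that, for every $n$ and every learner, some instance gives
$$\mathbb ER(\hat q)\ge(2+\theta)\,\mathrm{OPT}+\min\Big\{\frac\theta8,\ \frac{\log M}{64\,\theta cn}\Big\}.$$

In this range the dependence on $M$, $\theta$, $c$ and $n$ is optimal once $n\ge(\log M)/(8c\theta^2)$. See Appendix E for the proof.

## 6 Extension to Sub-Conf Classification

In Sub-Conf classification [1], the data come from $p(x\mid y\in S)$ for a set $S$ of classes. Replace $r_s$ by $r_S=\sum_{y\in S}r_y$ and $\pi$ by $\Pr(y\in S)$. Then (1) still holds, and the proofs of Theorems 1, 2 and 5 and of the upper bounds in Theorems 4 and 6 are unchanged.

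If $|S|\ge2$, the $O(c)$ gaps in Theorem 4 disappear. In the posteriors (7) of Appendix D, take $a,b\in S$ and replace $c$ by zero. Then $r_S\equiv1$, so the instances are admissible for every $c\le1$, and the same computation gives
$$\alpha_{\rm any}=\frac2{1+\gamma},\qquad\alpha_{\rm pr}=\frac{3-\gamma}{1+\gamma}.$$
The case $S=[K]$ is ordinary agnostic learning from Bayes labels.

## 7 Conclusion

We characterized the cost of noisy confidences in SC-Conf classification with a misspecified model. For noise that preserves the top class, the optimal multi-class factor is of order $1/c$ without the density ratio and tends to 2 with it. Both optima require an improper learner. We leave open the $O(c)$ gaps in Theorem 4, the range $c>1/37$ in Theorem 3, and the computational cost of (2) for particular models.

## A Proof of Theorem 1

**Sufficiency.** Give the directed edge $k\to j$ the weight $\Gamma_\alpha(e_k,j,z)$. Let $\psi(k,z)$ be the supremum of the weights of walks starting at $k$, including the empty walk. Any walk can be closed by one more edge, so (C) gives $0\le\psi\le\alpha/c$. Prefixing an edge to a walk gives
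$$\Gamma_\alpha(e_k,j,z)\le\psi(k,z)-\psi(j,z). \tag{3}$$

Let $h$ attain OPT. By (1) and (3),
$$R(\hat h)-\alpha R(h)\le\pi\,\mathbb E_s[\psi(\hat h(x),z(x))-\psi(h(x),z(x))].$$
The difference in brackets lies in $[-\alpha/c,\alpha/c]$ and has nonpositive empirical mean. Hoeffding's inequality and a union bound over $\mathcal H$ give the claim.

**Necessity.** If (C) fails, there are a report $z$, labels $y_l$ and posteriors $r^l\in U_z$, indexed by $l\in\mathbb Z_m$, such that
$$\xi=\sum_l\big[\ell_{y_l}(r^l)-\alpha\ell_{y_{l+1}}(r^l)\big]>0.$$
Take $\mathcal X=\mathbb Z_m$ and the model $h_u(x)=y_{x+u}$, $u\in\mathbb Z_m$. In instance $u$, the point $x$ has posterior $r^{x+u}$, report $z$, and mass proportional to $1/r_s^{x+u}$.

Then $p(x\mid s)$ is uniform, so the data have the same law in all $m$ instances. Whatever the sample size, a proper learner returns some $h_u$ with probability at least $1/m$. In instance $u$, (1) gives $R(h_u)-\alpha R(h_{u+1})=\pi\xi/m\ge c\xi/m$. ∎

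If $r_s$ is constant on $U_z$, these instances also share $p(x)$, $\pi$ and $\phi$.

## B Proof of Theorem 2 and Corollary 1

Given a map $\sigma:\Delta\to\Delta$, a payoff $g(q,j,z)$ and $\eta>0$, consider the following learner. Start with weight 1 on every $h\in\mathcal H$. At step $t$, let $w_t(x)$ be the weighted average of the vectors $e_{h(x)}$, and set $q_t(x)=\sigma(w_t(x))$. Then multiply the weight of each $h$ by $1+\eta g_t(h)$, where $g_t(h)=g(q_t(x_t),h(x_t),z(x_t))$. Return $\hat q=\frac1n\sum_tq_t$.

**Lemma 2.** Suppose that $\eta|g|\le1/2$ and that $\sum_jw_jg(\sigma(w),j,z)\le0$ for all $w$ and $z$. Then, for every $h\in\mathcal H$,
$$\sum_tg_t(h)\le\frac{\log|\mathcal H|}\eta+\eta\sum_tg_t(h)^2.$$

*Proof.* The total weight never increases, so $\sum_t\log(1+\eta g_t(h))\le\log|\mathcal H|$. Now use $\log(1+u)\ge u-u^2$ for $u\ge-1/2$. ∎

**Sufficiency.** Fix $w\in\Delta$. By (G) and the minimax theorem, for any finite set of reports some $q$ satisfies
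$$\sum_jw_j\Gamma_\alpha(q,j,z)\le0 \tag{4}$$
for every $z$ in the set. By compactness, some $q$ satisfies (4) for all $z$. Let $\sigma(w)$ be such a $q$ of least norm.

Put $A=\alpha/c$. Apply Lemma 2 with $g=\Gamma_\alpha$ and $\eta=A^{-1}\sqrt{\log|\mathcal H|/n}$. For $h$ attaining OPT, let
$$X_t=\langle q_t(x_t),\ell(r(x_t))\rangle-\alpha\ell_{h(x_t)}(r(x_t))\le g_t(h).$$
Then $|X_t|\le A$ and $\sum_tX_t\le2A\sqrt{n\log|\mathcal H|}$. By (1), the mean of $X_t$ given the past is $(R(q_t)-\alpha R(h))/\pi$. Azuma's inequality gives, with probability at least $1-\delta$,
$$R(\hat q)-\alpha R(h)\le\frac{\pi A}{\sqrt n}\Big(2\sqrt{\log|\mathcal H|}+\sqrt{2\log(1/\delta)}\Big).$$
The stated bound follows by Cauchy–Schwarz.

For the lower bounds we need a reduction. Let $V$ be a finite set, and let $\nu$ be a finitely supported law on triples $(v,r,z)$ with $v\in V$ and $r\in U_z$. Let $\nu_s$ be $\nu$ reweighted by $r_s$ and normalized. A *coarse learner* sees $n$ independent copies of $(v,z)$ under $\nu_s$ and returns $Q:V\to\Delta$. Its risk is $\mathbb E_\nu[1-\langle Q(v),r\rangle]$.

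**Lemma 3.** For each learner on $V\times[0,1)$ there is a coarse learner with the following property. For all $\nu$ and $\epsilon>0$, there is an instance in which:

- $(v,r(x),z(x))$ has law $\nu$;
- the second coordinate of $x$ is uniform and independent of $v$;
- the learner's expected risk is at least that of the coarse learner minus $\epsilon$.

*Proof.* The coarse learner attaches independent uniform second coordinates to its data and runs the learner. It returns $Q(v)=\int_0^1\hat q(v,t)\,dt$.

Choose step functions $T_v$ on $[0,1)$ that map the uniform law to $\nu(r,z\mid v)$. Draw independent uniform shifts $\vartheta_0,\dots,\vartheta_{N-1}\in[0,1)$. For $0\le k<N$ and $t\in[0,1)$, give the point $x=(v,(k+t)/N)$ the posterior and report $T_v(u)$, where $u=(t+\vartheta_k)\bmod1$. With the prescribed marginal, the first two properties hold for every choice of shifts.

Under both $p(x)$ and $p(x\mid s)$, the cell index $k$ is uniform and independent of $(v,u)$, and the law of $(v,u)$ does not depend on the shifts. The $n$ training points and one test point lie in distinct cells except with probability at most $(n+1)^2/N$. Given distinct cells and all the pairs $(v,u)$, the offsets $t=(u-\vartheta_k)\bmod1$ are independent and uniform.

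Hence, averaged over the shifts, the two expected risks differ by at most $(n+1)^2/N$. Take $N$ large and fix shifts for which the learner's expected risk is at least its average. ∎

The instance has the same class priors and Bayes risk as $\nu$. Every classifier that depends only on $v$ also has the same risk. Side information common to all the laws $\nu$ under consideration can be built into the learner.

**Necessity.** If (G) fails, then $\min_q\max_j\mathbb E_\lambda\Gamma_\alpha(q,j,z)=2\xi>0$ for some $\lambda$. Let $V$ be a single point, and let $\bar q$ be the mean output of the coarse learner when the reports have law $\lambda$. Choose $j$ and $r^z\in U_z$ with
$$\mathbb E_\lambda[\langle\bar q,\ell(r^z)\rangle-\alpha\ell_j(r^z)]\ge\xi.$$
Let $\nu(r^z,z)$ be proportional to $\lambda(z)/r^z_s$, so that the reports do have law $\lambda$ under $\nu_s$. By (1) and Lemma 3, for every $n$ some instance gives $\mathbb ER(\hat q)\ge\alpha\,\mathrm{OPT}+c\xi/2$. Since $R\le1$, this rules out attainability. ∎

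**Proof of Corollary 1.** If every $U_z$ is a point, the sums in (C) telescope at $\alpha=1$.

Conversely, suppose that (G) holds at $\alpha=1$. Take $q$ satisfying (4) for all $z$, with $w$ uniform. Then $\langle w-q,r\rangle\le0$ on $\bigcup_zU_z$, and hence on $\Delta_c$. Choosing $r=w+\epsilon(w-q)$ with small $\epsilon>0$ gives $q=w$.

The $K$ functions $(r_j-1/K)/r_s$ sum to zero, while by (4) their suprema on $U_z$ have nonpositive sum. Each is therefore constant on $U_z$. The function with $j=s$ determines $r_s$, and the others then determine $r$. ∎

## C Proof of Theorem 3 and Proposition 1

Put $B=(1-c)/c$, $\beta=\alpha-1$ and $o_y=r_y/r_s$. Then $o_s=1$, $\sum_{y\ne s}o_y\le B$ and $\ell_j=\sum_{y\ne j}o_y$. The value $\Gamma_\alpha(q,j,i)$ is the supremum over $U_i$ of
$$D=o_j-\langle q,o\rangle-\beta\ell_j .$$
On $U_i$ we have $o_i=\max_yo_y\ge1$, and
$$\ell_j\ge1\ \text{ if }j\ne s,\qquad\ell_j\ge o_i\ \text{ if }j\ne i,\qquad\ell_j\ge1+o_i\ \text{ if }j\ne i\text{ and }s\notin\{i,j\}. \tag{5}$$

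**Part 1.** Let $i\ne s$ and consider posteriors supported on $\{s,i\}$. Taking $o_i=B$ gives $\Gamma_\alpha(e_s,i,i)\ge B-\alpha$. Letting $o_i\downarrow1$ gives $\Gamma_\alpha(e_i,s,i)\ge1-\alpha$. So (C) forces $\alpha\ge(B+1)/2=1/(2c)$.

Now let $\alpha=1/(2c)$, so that $\beta\ge1$ and $B=2\beta+1$. Fix a report $i$ and put $\psi(i)=0$. For $k\ne i$, put $\psi(k)=\beta$ if $s\in\{i,k\}$, and $\psi(k)=\beta+1$ otherwise. To prove (C), it suffices to show $D\le\psi(k)-\psi(j)$ for $q=e_k$. This is clear for $k=j$. The other cases follow from (5).

- Let $j=i\ne k$. If $i=s$, then $D\le1\le\beta$. Otherwise $D\le B-o_k-\beta=\beta+1-o_k\le\psi(k)$.
- Let $k=i\ne j$. Then $D\le-\beta\ell_j\le-\beta$. If $s\notin\{i,j\}$, then $D\le-2\beta\le-\beta-1$.
- Let $j,k\ne i$. Then $D\le o_i-\ell_j\le\beta-\psi(j)\le\psi(k)-\psi(j)$.

**Part 2.** Call the other class $b$. Then $\ell_b=1$, while $\ell_s=o_b$ ranges over $[0,1)$ on $U_s$ and over $(1,1+\kappa]$ on $U_b$. With $t=\lambda_b$, the two inequalities required by (G) are
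$$(1-q_s)(1-t)\le\beta t,\qquad q_s\kappa t\le\beta .$$
They are solvable when $t\in\{0,1\}$. Otherwise, with $u=t/(1-t)$, they are solvable exactly when
$$\beta\Big(u+\frac1\kappa+\frac1{\kappa u}\Big)\ge1.$$
The minimum of the bracket over $u>0$ is $(1+2\sqrt\kappa)/\kappa$, which gives the formula.

**Part 3, lower bound, and Proposition 1.** Choose two classes $a,b\ne s$ and write posteriors as $(r_s,r_a,r_b)$. Define $\nu$, with $V$ a single point, so that under $\nu_s$ the posteriors
$$(c,\,1-c,\,0)\qquad\text{and}\qquad(\tfrac13,\,\tfrac13-\zeta,\,\tfrac13+\zeta)$$
are equally likely. Let $\nu'$ exchange $a$ and $b$. Both laws have $\pi=2c/(1+3c)$, and under both the observed reports are uniform on $\{a,b\}$.

Averaged over the two laws, $\mathbb E_s\ell_y$ equals $(5+1/c)/4$ for $y\in\{a,b\}$. For every other $y$ it is at least $(1+1/c)/2$, which is no smaller because $c\le1/3$. So, under one of the two laws, any coarse learner has expected risk at least
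$$\frac{\pi(5+1/c)}4=\frac{1+5c}{2(1+3c)}>\frac12 .$$
The better of the constants $a$ and $b$ has risk $3\pi(1+\zeta)/2\le3c$. This exceeds the Bayes risk by $3\pi\zeta\le\zeta$. Lemma 3 now gives Proposition 1, and letting $\zeta\to0$ gives $\alpha_{\rm any}\ge(1+5c)/(6c)$.

**Part 3, upper bound.** Take $\beta=B/6\ge6$, so that $\alpha=(1+5c)/(6c)$. We verify (G).

If $\lambda_s\ge5/6$, take $q=e_s$. For $j=s$ we have $D\le0$. For $j\ne s$, (5) gives $D\le5\beta$ if $i=j$, and $D\le(1-\beta)o_i-1\le-\beta$ otherwise. The mean is at most $\beta(6\lambda_j-1)\le0$.

If $\lambda_s<5/6$, we will choose $q$ with $q_s=0$. For $j=s$ we have $D\le1-\beta\ell_s$, whose mean is at most $1-\beta/6\le0$. For $j\ne s$, the report $s$ contributes $D\le1-\beta\le0$. We may therefore condition $\lambda$ on $i\ne s$ and consider only $j\ne s$.

For $i=j$ we have $D\le6\beta(1-q_j)-\beta$. For $i\ne j$,
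$$D\le(1-q_i-q_j)o_i-\beta(1+o_i)\le1-q_i-q_j-2\beta.$$
It remains to find $q$ such that, for all $j\ne s$,
$$F_j=\beta\big[6\lambda_j(1-q_j)+\lambda_j-2\big]+\sum_{i\ne j}\lambda_i(1-q_i-q_j)\le0. \tag{6}$$
Number the classes other than $s$ so that $\lambda_1\ge\lambda_2\ge\cdots$, with $\lambda_3=0$ if $K=3$.

*Case $\lambda_3\ge3/11$.* Then every $\lambda_j\le5/11$. With $q=\lambda$,
$$F_j\le-\beta(1-2\lambda_j)(2-3\lambda_j)+(1-\lambda_j)^2.$$
This is nonpositive, because $1-\lambda_j\le6(1-2\lambda_j)$ and $1-\lambda_j\le2-3\lambda_j$.

*Case $\lambda_3<3/11$.* Take $q_2=(\lambda_1+2\lambda_2)/(6\lambda_1)\in[\frac16,\frac12]$ and $q_1=1-q_2$. Then $6\lambda_1q_2=\lambda_1+2\lambda_2$. Also $6\lambda_2q_1\le\lambda_2+2\lambda_1$, since this is equivalent to $(\lambda_1-\lambda_2)^2\ge0$. With $m=1-\lambda_1-\lambda_2$, we get $F_1,F_2\le-2\beta m+m\le0$. For $j\ge3$,
$$F_j\le\beta(7\lambda_j-2)+1-2\lambda_j\le40\lambda_j-11<0.$$
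This proves (6). ∎

## D Proof of Lemma 1 and Theorems 4 and 5

**Lemma 1(a).** If $j=i$, the left side is at most $r_i(1-q_i)\le1-q_i=G(q,i,i)$. If $j\ne i$, then $r_i\ge r_j+\gamma$ and $r_j\le(1-\gamma)/2=1-1/\alpha$. The left side is then at most
$$1-\alpha-\gamma q_i+(\alpha-q_i-q_j)r_j\le1-\alpha-\gamma q_i+(\alpha-q_i-q_j)\Big(1-\frac1\alpha\Big)=G(q,j,i).$$

**Lemma 1(b).** The projection $q=\sigma(w)$ has the form $q_y=(\alpha w_y-\tau)_+$. Let its support have size $m$. Summing over the support gives $1\le\alpha-m\tau$, so
$$\tau\le(\alpha-1)/m\le(\alpha-1)\|q\|^2.$$
Moreover, $\alpha\langle q,w\rangle=\|q\|^2+\tau$ and $\alpha w_i-q_i\le\tau$. Therefore
$$\alpha\sum_jw_jG(q,j,i)=\alpha w_i-q_i-(\alpha-1)\langle q,w\rangle\le\frac{\tau-(\alpha-1)\|q\|^2}\alpha\le0.\qquad∎$$

**Theorem 5.** Since $\nabla\Psi=\sigma$, direct expansion and Lemma 1(b) give
$$\langle\nabla_wL(w,i),\,w-e_j\rangle=G(\sigma(w),j,i)-\sum_kw_kG(\sigma(w),k,i)\ge G(\sigma(w),j,i).$$
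Fix $h\in\mathcal H$ and put $J_w(x)=\hat\phi(x)\,G(\sigma(w(x)),h(x),f(x))$. First-order optimality of $\hat w$ in the direction of $h$ yields $\sum_tJ_{\hat w}(x_t)\le0$. By Lemma 1(a) and $|G|\le1$,
$$R(\hat q)-\alpha R(h)\le\mathbb E_s|\hat\phi-\phi|+\sup_{w\in\mathrm{conv}(\mathcal H)}\Big(\mathbb E_sJ_w-\frac1n\sum_tJ_w(x_t)\Big).$$

By McDiarmid's inequality, with probability at least $1-\delta$ the supremum exceeds its mean by at most $2W\sqrt{\log(1/\delta)/(2n)}$. To bound the mean we use Maurer's inequality [17]. For $\Lambda$-Lipschitz maps $F_t$ on Euclidean $\mathbb R^K$ and independent Rademacher signs, it states that
$$\mathbb E\sup_w\sum_t\varepsilon_tF_t(w(x_t))\le\sqrt2\,\Lambda\,\mathbb E\sup_w\sum_{t,y}\varepsilon_{ty}w_y(x_t).$$

Here $J_w(x)$ is $2W$-Lipschitz in $w(x)$, because $G$ is 1-Lipschitz in $q$ and $\sigma$ is $\alpha$-Lipschitz. Taking convex hulls does not change Rademacher complexity. Symmetrization therefore bounds the mean by $4\sqrt2\,W\sum_y\mathfrak R_n(\mathcal H_y)$. Finally, let $R(h)\downarrow\mathrm{OPT}$. ∎

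**Theorem 4, upper bounds.** The bound on $\alpha_{\rm any}$ follows from Theorem 5 with $\hat\phi=\phi$ and $W=1/c$. For proper learners, let $\alpha'=(3-\gamma)/(1+\gamma)$. We claim that, for $r\in U_{i,t}$,
$$(1-r_k)-\alpha'(1-r_j)=r_j-r_k-(\alpha'-1)(1-r_j)\le\mathbf 1(k\ne i)-\mathbf 1(j\ne i).$$
This is immediate for $j=i$. For $j\ne i$ we have $r_j\le(1-\gamma)/2$, so $(\alpha'-1)(1-r_j)\ge1-\gamma$. The middle expression is then at most $0$. If also $k=i$, it is at most $-\gamma-(1-\gamma)=-1$.

Dividing by $r_s$ gives (3) with $\psi=\mathbf 1(k\ne i)/r_s$. Up to the constant $\pi$, this is the NoRSC-Conf loss named in the theorem, and the argument of Appendix A applies.

**Theorem 4, lower bounds.** Assume $\gamma>0$; the case $\gamma=0$ follows by taking limits. In coordinates $(r_s,r_a,r_b)$, call
$$(c,\,1-c,\,0)\quad\textit{clear for }a,\qquad\Big(c,\,\frac{1-c+\gamma}2,\,\frac{1-c-\gamma}2\Big)\quad\textit{close for }a, \tag{7}$$
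and define the two types for $b$ symmetrically. Both posteriors in (7) lie in $U_{a,c}$. Evaluating the cycle $b\to a\to b$ at them shows that (C) requires
$$1+\frac{1+c-\gamma}2\le\alpha\Big(c+\frac{1+c+\gamma}2\Big).$$
This is the bound on $\alpha_{\rm pr}$.

Next let $\nu$ be clear for $a$ or close for $b$ with equal probability, and let $\nu'$ exchange $a$ and $b$. The reports have the same law under both, and $\phi\equiv1$. The better constant has risk $(1+\gamma+3c)/4$. Averaged over $\nu$ and $\nu'$, every label has risk at least $(1+c)/2$. Lemma 3 gives the bound on $\alpha_{\rm any}$. ∎

**Mixtures do not suffice.** Take $d+2$ equally likely points in general position in $\mathbb R^d$, labeled $a$ and $b$ by their Radon partition. Every linear classifier mislabels one of them, while any $d+1$ of them can be labeled correctly by a linear rule between $a$ and $b$. In instance $k$, point $k$ is close and the others are clear, so the data have the same law in all instances.

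Consider a learner that returns a mixture of linear classifiers, and choose $k$ to be the point it mislabels least often. In expectation it then mislabels at least $1-1/(d+2)$ clear points. As $c,\gamma\to0$, both OPT and the Bayes risk tend to $1/(2(d+2))$. The learner's ratio is therefore at least $3-2/(d+2)$ in the limit.

## E Proof of Theorem 6

**Upper bound.** Apply Lemma 2 with $\sigma$ and $G$ from Section 5.2 at $\alpha=2$, with $g=\phi G$ and $\eta=c\theta/3$. Its hypotheses hold by Lemma 1(b) and $\phi\le1/c$.

We have $G\in[0,1]$ if $j=i$, and $G\in[-\frac12,0]$ otherwise. Hence $G^2\le G+\frac34\mathbf 1(j\ne i)$. Also $\Pr(h(x)\ne f(x))\le2R(h)$. Taking expectations in Lemma 2, the quantity $\bar g=\frac1n\sum_t\mathbb Eg_t(h)$ satisfies
$$\Big(1-\frac\theta3\Big)\bar g\le\frac{3\log M}{\theta cn}+\frac\theta2R(h).$$
Lemma 1(a) gives $\mathbb ER(\hat q)-2R(h)\le\bar g$, and $1-\theta/3\ge1/2$ completes the proof.

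**Lower bound.** Let $M=2^d$, $V=\{*\}\cup\{0,1\}^d$ and $\chi_u(v)=(-1)^{u\cdot v}$. For $u\in\{0,1\}^d$, let $h_u(*)=s$, and let $h_u(v)$ be $a$ or $b$ according as $\chi_u(v)$ is $1$ or $-1$. Put
$$\mu=\min\Big\{\frac12,\ \frac{\log M}{16\,nc\theta^2}\Big\}.$$

The law $\nu_u$ puts mass $1-\mu$ on $*$, with posterior $e_s$, and spreads mass $\mu$ uniformly on the cube. Given $v$ in the cube, the posterior is clear for $h_u(v)$ with probability $\frac12+\theta$. Otherwise it is close for the opposite label, with a small margin $\zeta$ in place of $\gamma$ in (7). The prior $\pi\ge1/2$, the marginal and $\phi$ do not depend on $u$.

The reports do not depend on $\zeta$, and all risks are within $\zeta$ of their values at $\zeta=0$, so we compute there. First, $R(h_u)\le\mu(c+\frac14-\frac\theta2)$. Since $c\le\theta/24$,
$$(2+\theta)R(h_u)\le\mu\Big(\frac12-\frac{5\theta}8\Big).$$

For an output $Q$ of a coarse learner, put $\rho_u=2^{-d}\sum_v\chi_u(v)(Q_a(v)-Q_b(v))$. Parseval's identity gives $\sum_u\rho_u^2\le1$. At a point $v$ of the cube, the mean posteriors of $a$ and $b$ are $\frac{1-c}2\big(1\pm(\frac12+\theta)\chi_u(v)\big)$. Hence the risk of $Q$ is at least $\mu(1-|\rho_u|)/2$.

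Let $P_u$ be the law of the coarse sample, and let $P$ be its law when the reports on the cube are fair coins. A sample point falls in the cube with probability $\mu c/\pi\le2\mu c$, so
$$\mathbb E_P\Big(\frac{dP_u}{dP}\Big)^2\le(1+8\mu c\theta^2)^n\le\sqrt M .$$
Two applications of Cauchy–Schwarz give
$$\frac1M\sum_u\mathbb E_{P_u}|\rho_u|\le\frac{M^{1/4}}M\sum_u\sqrt{\mathbb E_P\rho_u^2}\le M^{-1/4}\le\frac\theta2 .$$

Thus, for some $u$, the coarse learner's expected risk exceeds $(2+\theta)R(h_u)$ by at least $3\mu\theta/8$. Take $\zeta$ and the $\epsilon$ of Lemma 3 small enough. The resulting instance has a gap of at least
$$\frac{\mu\theta}4=\min\Big\{\frac\theta8,\ \frac{\log M}{64\,\theta cn}\Big\}.\qquad∎$$
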